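# Adaptive Doubly Robust Betting for Best-Policy Identification and a Paradox Concerning True Nuisances

Claude

*Autonomous unpublished manuscript*

## Abstract

*Best-policy identification* asks how long a contextual bandit experiment must run to certify, with error probability $\delta$, that a policy is nearly the best in a class. To our knowledge, the exact answer as $\delta\to0$ was known only for finitely many contexts or parametric models. This paper determines it in the *agnostic* setting, with an unknown context distribution, arbitrary bounded rewards, and any countable policy class of finite Natarajan dimension. Our procedure bets on doubly robust scores whose nuisances are fitted on earlier rounds, following the *adaptive-fitting* of Kato, Yasui, and McAlinn (2020). It matches an information-theoretic lower bound, including the leading constant, and remains correct when the environment drifts. We also prove a *paradox*: using the true logging policy or the true regression function as the nuisance can lose an unbounded factor.

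## 1 Introduction

Adaptive experiments are often run to choose a rule that assigns treatments according to covariates. The experimenter wants to stop as soon as the data certify one rule as nearly the best available. Without covariates, the optimal duration is known exactly. It is $(T^*+o(1))\log(1/\delta)$, where $T^*$ is determined by a game between the experimenter and the most confusing alternative (Chernoff, 1959; Garivier and Kaufmann, 2016).

With general covariates and no reward model, the corresponding problem has, to our knowledge, remained open. The usual optimal methods estimate the whole model and stop on a generalized likelihood ratio. When each context appears only once, however, the likelihood says nothing about the actions not taken at that context. The closest general result, by Li et al. (2022), uses importance weighting instead. Its bounds leave constant and logarithmic gaps, and for bounded rewards its complexity measure can exceed the optimal constant by an arbitrarily large factor.

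We solve the problem with an idea from policy evaluation. Kato, Yasui, and McAlinn (2020) fit the nuisances of a doubly robust (DR) score on past rounds only. The nuisances are then constants given the history, so their complexity does not enter the martingale argument. We apply this construction to a product of scores, and call the result the *adaptive DR (ADR) test*. Our contributions are as follows.

**(I) Exact sample complexity.** We prove matching upper and lower bounds of $(T^*+o(1))\log(1/\delta)$. They require no smoothness, realizability, or knowledge of the context distribution. They cover infinite policy classes and problems with many correct answers.

**(II) Optimality of DR bets.** We show that, with the right nuisance, a DR bet extracts all the Kullback–Leibler information against a rival policy. One nuisance serves all pairs of policies at once. Adaptive-fitting keeps the test valid while that nuisance is learned, even under drift.

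**(III) Paradox on using true nuisances.** The right outcome model is the regression function of a tilted, unfavorable environment. Using the true regression function can reduce the rate of evidence by a factor proportional to the number of actions. Using the true logging policy as the nuisance can reduce it from order $\Delta$ to order $\Delta^2$, where $\Delta$ is the gap.

**Organization of this paper.** Section 2 states the problem, and Section 3 gives background and the lower bound. Section 4 presents the ADR test. Section 5 gives the duality behind it, Section 6 the paradox, and Section 7 the limits of the result. Proofs are in the appendices.

## 2 Problem setting

Let $[K]=\{1,\dots,K\}$ be the actions. Let $\mathcal X$ be a context space with a countably generated $\sigma$-field, such as a Borel subset of $\mathbb R^d$. An *instance* $\nu$ is any law of $(X,Y(1),\dots,Y(K))$ on $\mathcal X\times[0,1]^K$. Each round is an independent draw from $\nu$.

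Before round $t$, the experimenter chooses a *logging policy* $p_t(a|x)$ using the history $\Omega_{t-1}$, which includes any private randomness. The experimenter sees $X_t$, draws $A_t\sim p_t(\cdot|X_t)$, and observes $Y_t=Y_t(A_t)$. Write $O_t=(X_t,A_t,Y_t)$.

### 2.1 Best-policy identification

Let $\Pi$ be a class of at least two measurable maps $\pi:\mathcal X\to[K]$, with values $V_\nu(\pi)=\mathbb E_\nu[Y(\pi(X))]$. Fix $\varepsilon\in[0,1)$. A policy is *$\varepsilon$-optimal* if $V_\nu(\pi)\ge\sup_{\pi'\in\Pi}V_\nu(\pi')-\varepsilon$.

A *procedure* consists of logging policies, a stopping time $\tau$, and an output $\hat\pi\in\Pi$. It is *$\delta$-correct* if, for every instance,
$$\mathbb P_\nu(\tau<\infty,\ \hat\pi\text{ is not }\varepsilon\text{-optimal})\le\delta .$$
The goal is to minimize $\mathbb E_\nu[\tau]$ among such procedures.

Let $S(n)$ be the largest number of action patterns that $\Pi$ induces on $n$ contexts.

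**Assumption 1.** The class $\Pi$ is countable, and $S(n)$ is bounded by a polynomial in $n$.

**Remark 1.** The growth condition holds for every class of finite Natarajan dimension (Natarajan, 1989). Examples include finite classes, and linear rules or bounded-depth trees with rational parameters. Assumption 1 does not restrict $\nu$.

### 2.2 Notations

Let $\nu_X$ be the context marginal, and let $\nu^p$ be the law of $O=(X,A,Y)$ under logging policy $p$. Put $\mathrm{KL}_p(\nu,\nu')=\mathrm{KL}(\nu^p\|\nu'^p)$. By the chain rule, this is an affine function of $p$ with values in $[0,\infty]$. We call $p$ *positive* if $\inf_{a,x}p(a|x)>0$. Finally, let
$$L=\log(1/\delta),\qquad \bar\lambda=\frac1{1-\varepsilon},\qquad s_\lambda=1-\lambda/\bar\lambda .$$

## 3 Preliminaries of best-policy identification

### 3.1 Existing scores

Given an outcome model $f$, the DR score of action $a$ is
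$$\phi_f(O;a)=f(a,X)+\frac{\mathbb 1[A=a]\,(Y-f(a,X))}{p(a|X)}$$
(Robins, Rotnitzky, and Zhao, 1994; Dudík, Langford, and Li, 2011). The mean of $\phi_f(O;\pi(X))$ is $V_\nu(\pi)$ for every $f$. The same holds conditionally on $\Omega_{t-1}$ when $f$ is fitted on $\Omega_{t-1}$. Van der Laan (2008) used this fact for adaptive designs. Kato, Yasui, and McAlinn (2020) developed it into adaptive-fitting, a general way to avoid Donsker conditions on nuisance estimators.

### 3.2 Asymptotic efficiency

Let $\mathrm{Alt}(\pi)$ be the set of instances under which $\pi$ is not $\varepsilon$-optimal. Define
$$\Gamma^*(\nu)=\sup_{\pi\in\Pi}\ \sup_p\ \inf_{\nu'\in\mathrm{Alt}(\pi)}\mathrm{KL}_p(\nu,\nu'),\qquad T^*(\nu)=1/\Gamma^*(\nu).$$

The rate $\Gamma^*$ is finite. To see this, mix $\nu$ with weight $\theta>(1+\varepsilon)/2$ on a point where a rival earns one and $\pi$ earns zero. This gives an alternative, so $\Gamma^*\le\log(2\bar\lambda)$.

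By Pinsker's inequality with uniform $p$, we have $\Gamma^*>0$ whenever some $\pi$ satisfies $\inf_{\pi'\ne\pi}\{\varepsilon+V_\nu(\pi)-V_\nu(\pi')\}>0$. This includes every instance when $\varepsilon>0$. It also includes every instance with a unique best policy when $\Pi$ is finite.

**Theorem 1 (Lower bound).** Under Assumption 1, every family of $\delta$-correct procedures satisfies, at every instance,
$$\liminf_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{\log(1/\delta)}\ge T^*(\nu).$$

The proof is in Appendix D.

### 3.3 Related work

Garivier and Kaufmann (2016) attain the exact constant for exponential-family bandits without contexts. Agrawal, Juneja, and Glynn (2020) treat nonparametric rewards. Degenne and Koolen (2019) allow several correct answers, and Poiani, Bernasconi, and Celli (2025) allow infinitely many in parametric bandits. Kato and Ariu (2021) and Russac et al. (2021) obtain exact constants with finite contexts or parametric models.

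For agnostic contextual bandits with finite $\Pi$, Li et al. (2022) give finite-$\delta$ bounds that are optimal up to logarithmic factors under unit-variance Gaussian noise. Cho and Kallus (2025) use covariates in best-arm identification, with error control that is asymptotic in a minimum sample size. Waudby-Smith et al. (2024) construct DR betting martingales with predictable nuisances and also study time-varying policy values. Molitor (2026) uses off-policy confidence sequences to identify the best policy under an externally chosen logger. DR betting is therefore an existing device. Our contribution is to show that, jointly optimized with the logging policy, it is exactly optimal among all procedures.

We borrow several other ideas. Theorem 4 extends the dual formula of Honda and Takemura (2010) for a bounded mean. Larsson, Ramdas, and Ruf (2025) prove that log-optimal bets exist in general, whereas we need their explicit form. A short first stage followed by a long one goes back to Kiefer and Sacks (1963). Our averaging of nuisances is that of Cover (1991).

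## 4 The ADR test

We first define a bet that action $a$ is not worse than action $a'$ by more than $\varepsilon$. For $a\ne a'$, put
$$w_b(y)=\mathbb 1[b=a]\,y+\mathbb 1[b=a']\,(1-y).$$
The nuisance is a *numerator policy* $q$: a family of action distributions $q_{a,a',\lambda}(\cdot|x)$, measurable in $x$. For a stake $\lambda\in[0,\bar\lambda)$ and a positive $p$, the payoff is
$$e=\begin{cases}\dfrac{s_\lambda\,q_{a,a',\lambda}(A|X)+\lambda\,w_A(Y)}{p(A|X)},&a\ne a',\\[2mm] 1+\lambda\varepsilon,&a=a'.\end{cases}\tag{1}$$
Write $e(O;\pi,\pi',\lambda,p,q)$ for this payoff with $a=\pi(X)$ and $a'=\pi'(X)$. It is nonnegative. Summing over $A$ shows that, for every $q$ and $\nu$,
$$\mathbb E_{\nu^p}[e]=1+\lambda\{\varepsilon+V_\nu(\pi)-V_\nu(\pi')\}.\tag{2}$$
Its *growth rate* is $G(\pi,\pi',\lambda,p,q)=\mathbb E_{\nu^p}[\log e]$.

Formula (1) contains the nonnegative DR bets. Indeed, $1+\lambda\{\varepsilon+\phi_f(O;a)-\phi_f(O;a')\}$ equals (1) when
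$$s_\lambda q(b|x)=\big[1+\lambda\{\varepsilon+f(a,x)-f(a',x)\}\big]\,p(b|x)-\lambda w_b(f(b,x)).\tag{3}$$
The right side sums over $b$ to $s_\lambda$. It is nonnegative exactly when the DR bet is nonnegative for all possible observations.

**Dictionary.** List $\Pi$ as $\pi^1,\pi^2,\dots$, with repetitions if it is finite. Let $\lambda_i/\bar\lambda$ run through $0,\frac12,\frac13,\frac23,\frac14,\dots$, so that $s_{\lambda_i}\ge1/i$.

Fix a countable algebra generating the $\sigma$-field of $\mathcal X$. Call a conditional action distribution *simple* if it has positive rational entries and is constant on the cells of a finite partition from this algebra. Consider pairs $(p,q)$ in which $p$ and every $q_{a,a',\lambda_i}$ are simple, and $q_{a,a',\lambda_i}$ is uniform for all but finitely many $i$. There are countably many. List them as $(p^k,q^k)$, inserting copies of the uniform pair so that all entries of the $k$th pair are at least $1/(Kk)$.

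**Procedure.** Set $t_0=0$, $t_1=\lceil L^{2/3}\rceil+2$, and $t_{j+1}=t_j^2$ for $j\ge1$. Batch $j$ consists of rounds $t_j<t\le t_{j+1}$. Set $m_0=1$ and $m_j=\lceil\log t_j\rceil$ for $j\ge1$.

1. *Fit the candidate and the logging policy.* Start with $\pi_0=\pi^1$ and $k_0=1$. Before batch $j\ge1$, compute
$$\hat G_j(\pi,\pi',i,k)=\frac1{t_j-t_{j-1}}\sum_{t_{j-1}<r\le t_j}\frac{p^k(A_r|X_r)}{p_r(A_r|X_r)}\log e(O_r;\pi,\pi',\lambda_i,p^k,q^k).$$
Choose $\pi_j\in\{\pi^1,\dots,\pi^{m_j}\}$ and $k_j\le m_j$ to maximize $\inf_{\pi'\ne\pi}\max_{i\le m_j}\hat G_j(\pi,\pi',i,k)$. Use $p_t=p^{k_j}$ throughout the batch.

2. *Fit the numerator policy at every round.* For each triple $(\pi,\pi',\lambda_i)$ and each round $t$ in batch $j$, let $\hat q_{t-1}$ be the average of $q^1,\dots,q^{m_j}$ with weights proportional to $\prod_{t_j<r<t}e(O_r;\pi,\pi',\lambda_i,p_r,q^k)$. Define the wealth
$$W_t(\pi,\pi',i)=\prod_{r=1}^t e(O_r;\pi,\pi',\lambda_i,p_r,\hat q_{r-1}).$$

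3. *Stop.* At round $t$ of batch $j$, stop and output $\pi_j$ if
$$\max_{i\le m_j}W_t(\pi_j,\pi',i)\ge 2t^4/\delta\qquad\text{for every }\pi'\ne\pi_j .$$

**Theorem 2 (Correctness, also under drift).** Suppose the rounds are drawn independently from an arbitrary fixed sequence of instances $\nu_1,\nu_2,\dots$. Let $\bar\nu_t=t^{-1}\sum_{r\le t}\nu_r$. For every $\delta\in(0,1)$, the ADR test satisfies
$$\mathbb P(\tau<\infty,\ \hat\pi\text{ is not }\varepsilon\text{-optimal for }\bar\nu_\tau)\le\delta .$$
In particular, it is $\delta$-correct.

**Theorem 3 (Exact optimality).** Under Assumption 1, at every instance with $T^*(\nu)<\infty$, the ADR test satisfies
$$\lim_{\delta\to0}\frac{\mathbb E_\nu[\tau]}{\log(1/\delta)}=T^*(\nu).$$
With probability tending to one, it changes its logging policy at most once.

Both proofs are in Appendix C.

**Complexity of the nuisances.** The threshold in Step 3 contains no complexity term for the nuisances. Adaptive-fitting lets us apply (2) conditionally on $\Omega_{t-1}$, however $p_t$ and $\hat q_{t-1}$ were obtained. Theorem 3 needs no approximation rate for them either.

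**Cost of robustness.** Theorem 1 applies to procedures that need only be correct on i.i.d. data. The stronger guarantee of Theorem 2 therefore costs nothing in the leading constant.

## 5 Duality: DR bets extract all the information

The constant $\Gamma^*$ is an optimization over alternative environments, which cannot be estimated directly from contexts that never repeat. The next theorem replaces it by growth rates, which are ordinary expectations.

**Theorem 4 (Duality).** Fix $\nu$ and a positive $p$. There is one numerator policy $q^*$ that maximizes $G(\pi,\pi',\lambda,p,\cdot)$ simultaneously for all $\pi,\pi',\lambda$. For every $\pi\ne\pi'$,
$$\sup_{\lambda\in[0,\bar\lambda)}G(\pi,\pi',\lambda,p,q^*)=\inf\big\{\mathrm{KL}_p(\nu,\nu'):V_{\nu'}(\pi')>V_{\nu'}(\pi)+\varepsilon\big\}.\tag{4}$$
Consequently,
$$\Gamma^*(\nu)=\sup_{\pi}\ \sup_{p\text{ positive}}\ \inf_{\pi'\ne\pi}\ \sup_{\lambda,q}\ G(\pi,\pi',\lambda,p,q).\tag{5}$$

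The proof, in Appendix B, also shows that $q^*$ has the DR form (3). Its outcome model is the regression function of a tilted environment from which the hardest alternatives are built. The nuisance depends on the two policies only through their actions at $x$, which allows a single fitted nuisance to serve infinitely many rivals.

We can now compare $T^*$ with the complexity of Li et al. (2022). For $\varepsilon=0$ and a finite class with unique best policy $\pi^*$, that complexity is
$$\rho=\inf_{p\text{ positive}}\max_{\pi'\ne\pi^*}\frac{\mathbb E\big[\{p(\pi^*(X)|X)^{-1}+p(\pi'(X)|X)^{-1}\}\mathbb 1[\pi^*(X)\ne\pi'(X)]\big]}{\{V_\nu(\pi^*)-V_\nu(\pi')\}^2}.$$

**Proposition 1.** In this setting $T^*\le5\rho$ always holds, and $T^*/\rho$ can be arbitrarily small.

## 6 Paradox concerning true nuisances

Two nuisances suggest themselves. The first is the true logging policy, $q=p$, which makes (1) an inverse probability weighted bet. The second is the true regression function $f^*(a,x)=\mathbb E[Y(a)|X=x]$ in (3), with any stake that keeps the bet nonnegative. This choice minimizes the variance of the score.

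Let $\Gamma_{\rm IPW}$ and $\Gamma_{f^*}$ denote (5) under these respective restrictions. The logging policy is still optimized in both.

**Proposition 2.** Let $\varepsilon=0$.

1. For every $\Delta\in(0,1/16]$, there is a three-action problem with $\Gamma^*\ge\log(1+\Delta/2)$ and $\Gamma_{\rm IPW}\le11\Delta^2$.
2. For every $K\ge3$, there is a $K$-action problem with $\Gamma^*\ge1/5$ and $\Gamma_{f^*}\le1/(K-2)$.

The first loss comes from variance. The second does not, since the score with $f^*$ has variance zero in that example. A valid bet must stay nonnegative even for outcomes that never occur under $\nu$. At a rarely chosen action, the true model then forces a small stake, whereas a pessimistic wrong model does not. Waudby-Smith et al. (2024) truncate their outcome models for a related reason, and Theorem 4 identifies the optimal modification.

Kato, Yusui, and McAlinn's paradox also concerns a fitted nuisance outperforming a true one. Theirs is an empirical finite-sample effect, while Proposition 2 concerns the asymptotic rate.

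## 7 Limits of the result

Theorem 3 is pointwise in $\nu$ and restricts $\Pi$. Neither feature can simply be removed.

**Proposition 3.**

1. Let $\mathcal X=\mathbb N$, $K=2$, and $\varepsilon=0$, and let $\Pi$ consist of the two constant policies. For every $\Delta\in(0,1/4]$, every $\delta\le1/16$, and every $\delta$-correct procedure, some instance has $T^*\le5/\Delta$ and $\mathbb E[\tau]\ge L/(96\Delta^2)$.
2. For every $\varepsilon\in(0,1/2)$, there are a countable class and an instance with $T^*<\infty$ on which every $\delta$-correct procedure stops with probability at most $\delta$.

Both parts use random reward tables, in the spirit of Robins and Ritov (1997). Propositions 1–3 are proved in Appendix E.

## 8 Conclusion

We determined the exact asymptotic sample complexity of agnostic best-policy identification. Duality shows that DR bets contain all the available information, and adaptive-fitting lets the experimenter learn those bets without losing validity.

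The result concerns the leading term as $\delta\to0$. Its lower-order term can be large, and the procedure searches over all rivals. Whether the same constant can be attained efficiently with only a classification oracle for $\Pi$ remains open.

## A Mathematical preliminaries

We use three elementary facts about probability measures.

- **(F1)** For $e\ge0$, $\mathbb E_P[\log e]\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q[e]$.
- **(F2)** If $Q\ge e^{-1}P$ as measures, then $\mathrm{KL}(P\|Q)\le\mathbb E_P[\log e]$.
- **(F3)** Replacing $\nu'$ by $(1-\theta)\nu'+\theta\xi$ increases $\mathrm{KL}_p(\nu,\nu')$ by at most $-\log(1-\theta)$.

**Proposition 4 (Vapnik–Chervonenkis inequality).** Let $O_1,\dots,O_n$ be i.i.d., and let $|F(o,a)|\le B$. For every $\eta>0$,
$$\mathbb P\Big(\sup_{\pi\in\Pi}\Big|\frac1n\sum_{r=1}^nF(O_r,\pi(X_r))-\mathbb E F(O,\pi(X))\Big|>\eta\Big)\le8S(n)\exp\Big(-\frac{n\eta^2}{32B^2}\Big).$$

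This is the standard symmetrization bound (Pollard, 1984, Section II.3), since the functions take at most $S(n)$ distinct value vectors on a sample.

## B Proof of Theorem 4

For an alternative $\nu'$ in (4), identity (2) gives $\mathbb E_{\nu'^p}[e]\le1$. By (F1), the left side of (4) is at most the right side. We construct $q^*$ and prove the reverse inequality.

**Step 1: pointwise optimization.** For $\lambda=0$, take $q^*=p$, which is optimal by Jensen's inequality. Now fix $\lambda\in(0,\bar\lambda)$, a context $x$, and actions $a\ne a'$. Write $p_b=p(b|x)$ and $u_b=s_\lambda q(b|x)$. Maximize
$$H=\sum_b p_b\,\mathbb E\big[\log\{u_b+\lambda w_b(Y(b))\}\,\big|\,x\big]$$
over $q$ in the simplex.

By monotone convergence at the boundary, $H$ is jointly continuous in $(\lambda,q)$ as a map into $[-\infty,\infty)$. It is finite in the interior and strictly concave in $q$ where finite. Hence the maximizer is unique. Berge's theorem and the measurable maximum theorem, applied to $\exp H$, show that it is continuous in $\lambda$ and measurable in $x$. This defines $q^*$, which maximizes $G$ for every pair of policies.

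At the maximizer, put
$$I_b=p_b\,\mathbb E\big[\{u_b+\lambda w_b(Y(b))\}^{-1}\,\big|\,x\big].$$
Moving mass from a coordinate with $u_b>0$ to a coordinate $b'$ has one-sided derivative $I_{b'}-I_b$, which must be nonpositive. Some $u_b$ is positive, because $s_\lambda>0$. Thus there is $\mu\in(0,\infty)$ with
$$I_b\le\mu\ \text{ for all }b,\qquad I_b=\mu\ \text{ if }u_b>0.\tag{6}$$
A positive coordinate stays positive for nearby stakes, so $\mu$ is continuous in $\lambda$.

**Step 2: a tilted environment.** Fix $\pi\ne\pi'$, and write $g(\lambda)=G(\pi,\pi',\lambda,p,q^*)$. Put
$$Z=\varepsilon+Y(\pi(X))-Y(\pi'(X)).$$
The alternatives in (4) are exactly the instances with $\mathbb E Z<0$.

We define a finite measure $\nu_\lambda$ with context marginal $\mu_\lambda(x)\nu_X(dx)$. Where the policies agree, set $\mu_\lambda(x)=1/(1+\lambda\varepsilon)$ and leave the rewards unchanged. Where they disagree, take $\mu_\lambda(x)=\mu$ from (6), with $a=\pi(x)$ and $a'=\pi'(x)$. At these contexts, let the rewards be conditionally independent with laws
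$$\nu_\lambda(dy|x,b)=\frac{p_b}{\mu\{u_b+\lambda w_b(y)\}}\,\nu(dy|x,b)+\Big(1-\frac{I_b}\mu\Big)\delta_{y_b}(dy),$$
where $y_b\in\{0,1\}$ satisfies $w_b(y_b)=0$. By (6), these are probability laws, and
$$\int\{u_b+\lambda w_b(y)\}\,\nu_\lambda(dy|x,b)=p_b/\mu.\tag{7}$$

Summing (7) over $b$ gives $\mu_\lambda(x)\,\mathbb E_{\nu_\lambda}[1+\lambda Z|x]=1$. This identity also holds where the policies agree. Together with (7), it proves that $q^*$ has the form (3), with $f$ the regression function of $\nu_\lambda$.

Since $1+\lambda Z\ge s_\lambda$, we have $\mu_\lambda\le1/s_\lambda$. By dominated convergence, the total mass $M(\lambda)$ of $\nu_\lambda$ is continuous on $(0,\bar\lambda)$. The construction gives
$$M(\lambda)\le\frac1{s_\lambda},\qquad\int Z\,d\nu_\lambda=\frac{1-M(\lambda)}\lambda,\qquad\nu_\lambda^p\ge e^{-1}\nu^p,\tag{8}$$
where $e$ is the payoff with $q^*$.

**Step 3: normalization.** Let $\xi$ be a point mass at a context where the policies disagree, with reward zero for $\pi$ and one for $\pi'$. Under $\xi$, $Z=-1/\bar\lambda$. By continuity of $M$, one of three cases holds. In each, we use (8) and (F2).

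- *$M(\lambda)=1$ for some $\lambda$.* Then $\nu'=\nu_\lambda$ has $\mathbb E_{\nu'}Z=0$ and $\mathrm{KL}_p(\nu,\nu')\le g(\lambda)$.
- *$M<1$ everywhere.* Take $\nu'=\nu_\lambda+(1-M(\lambda))\xi$. Then $\mathbb E_{\nu'}Z\le1/\lambda-1/\bar\lambda$ and $\mathrm{KL}_p(\nu,\nu')\le g(\lambda)$. Let $\lambda\uparrow\bar\lambda$.
- *$M>1$ everywhere.* Take $\nu'=\nu_\lambda/M(\lambda)$. Then $\mathbb E_{\nu'}Z<0$ and $\mathrm{KL}_p(\nu,\nu')\le g(\lambda)-\log s_\lambda$. Let $\lambda\downarrow0$.

Thus, for every small $\eta>0$, some instance has $\mathbb E Z\le\eta$ and divergence at most $\sup g+\eta$. Mixing it with weight $2\bar\lambda\eta$ on $\xi$ makes $\mathbb E Z$ negative. Applying (F3) and letting $\eta\downarrow0$ proves (4).

Finally, $\mathrm{Alt}(\pi)$ is the union over $\pi'\ne\pi$ of the sets in (4). Replacing any $p$ by $(1-\eta)p+\eta/K$ retains at least a fraction $1-\eta$ of every $\mathrm{KL}_p$. Positive logging policies therefore suffice in the definition of $\Gamma^*$, and (5) follows. ∎

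## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Fix a round $t$ in batch $j$, an index $i\le m_j$, and a policy $\pi\in\{\pi^1,\dots,\pi^{m_j}\}$ that is not $\varepsilon$-optimal for $\bar\nu_t$. There is a nonrandom rival $\pi'$ such that the numbers $z_r=\varepsilon+V_{\nu_r}(\pi)-V_{\nu_r}(\pi')$ satisfy $\sum_{r\le t}z_r<0$.

Both $p_r$ and $\hat q_{r-1}$ are determined by $\Omega_{r-1}$. Let the updates continue after stopping, and apply (2) conditionally in each round. This gives
$$\mathbb E[W_t(\pi,\pi',i)]=\prod_{r\le t}(1+\lambda_iz_r)\le\exp\Big(\lambda_i\sum_{r\le t}z_r\Big)\le1.$$
By Markov's inequality, this wealth reaches $2t^4/\delta$ at round $t$ with probability at most $\delta/(2t^4)$. There are at most $m_j^2\le t^2$ pairs $(\pi,i)$. The total error probability is at most $\sum_t\delta/(2t^2)\le\delta$. ∎

### C.2 The dictionary approaches the optimal rate

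Define the nondecreasing sequence
$$\Gamma_m=\max_{l,k\le m}\ \inf_{\pi'\ne\pi^l}\ \max_{i\le m}\ G(\pi^l,\pi',\lambda_i,p^k,q^k).$$

**Lemma 1.** $\lim_m\Gamma_m\ge\Gamma^*$.

*Proof.* Fix $\eta\in(0,1)$. By Theorem 4, there are $\pi$ and a positive $p$ such that $g_{\pi'}(\lambda)=G(\pi,\pi',\lambda,p,q^*)$ satisfies $\sup_\lambda g_{\pi'}(\lambda)\ge\Gamma^*-\eta$ for every $\pi'\ne\pi$.

Let $0\le\lambda'<\lambda$ and $\alpha=\lambda'/\lambda$. If $e$ is a payoff with stake $\lambda$ and numerator $q$, then $\alpha e+1-\alpha$ is a payoff with stake $\lambda'$ and numerator $\{\alpha s_\lambda q+(1-\alpha)p\}/s_{\lambda'}$. Also, $g_{\pi'}(\lambda)\le2\lambda$ by (2) and Jensen's inequality. Concavity of the logarithm gives
$$g_{\pi'}(\lambda')\ge\alpha g_{\pi'}(\lambda)\ge g_{\pi'}(\lambda)-2(\lambda-\lambda').$$
Choose $m$ so that every stake lies at most $\eta$ above one of $\lambda_1,\dots,\lambda_m$. Then $\max_{i\le m}g_{\pi'}(\lambda_i)\ge\Gamma^*-3\eta$ for every rival.

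Replace $q^*$ by $q=(1-\eta)q^*+\eta/K$. This lowers each growth rate by at most $-\log(1-\eta)$. The finitely many conditional distributions $p$ and $q_{a,a',\lambda_i}$, $i\le m$, now have entries at least some $c>0$.

On entries at least $c/2$, the conditional expected log-payoff at $x$ is Lipschitz in those entries, with a constant depending only on $c,m,K,\varepsilon$. Hence $G$ is continuous in these distributions in $L^1(\nu_X)$, uniformly over $\pi'$. Simple distributions with entries at least $c/2$ approximate them in $L^1(\nu_X)$, because the generating algebra approximates every measurable set. Some dictionary pair therefore achieves at least $\Gamma^*-4\eta+\log(1-\eta)$. Let $\eta\downarrow0$. ∎

### C.3 Proof of Theorem 3

Fix $\eta\in(0,\Gamma^*/5)$, and again let the updates continue after stopping. Take $\delta$ small enough that $\Gamma_{m_1}\ge\Gamma^*-\eta$. Put
$$n^*=\Big\lceil\frac L{\Gamma^*-5\eta}\Big\rceil,\qquad B_j=\log(\bar\lambda Km_j^2).$$
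A payoff built from indices at most $m_j$ lies in $[1/(Km_j^2),\bar\lambda Km_j]$, so its logarithm is bounded in absolute value by $B_j$. The same holds for averaged numerator policies.

We claim that, for all sufficiently small $\delta$ and every $j\ge1$,
$$\mathbb P_\nu(\tau>n)\le \exp(-\sqrt{t_j})\quad\text{whenever}\quad\max\{n^*,t_j^{4/3}\}\le n\le t_{j+1}.\tag{9}$$

**Fitting.** Given $\Omega_{t_{j-1}}$, batch $j-1$ is i.i.d. and has at least $t_j/2$ rounds. The summands of $\hat G_j$ are unbiased for $G$ and bounded by $Km_jB_j$. By Proposition 4, all estimates used in Step 1 are within $\eta$ of their targets, except with probability
$$8m_j^3S(t_j)\exp\{-t_j\eta^2/(64K^2m_j^2B_j^2)\}.$$
When they are, the selected pair satisfies
$$\inf_{\pi'\ne\pi_j}\max_{i\le m_j}G(\pi_j,\pi',\lambda_i,p^{k_j},q^{k_j})\ge\Gamma^*-3\eta.$$

**Betting.** Given $\Omega_{t_j}$, rounds $t_j+1,\dots,n$ are i.i.d., and $n-t_j\ge t_j$ for small $\delta$. Consider their average log-payoffs with candidate $\pi_j$ and pair $(p^{k_j},q^{k_j})$. By Proposition 4, these are within $\eta$ of their means for all $\pi'$ and $i\le m_j$, except with probability
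$$8m_jS(t_j^2)\exp\{-t_j\eta^2/(32B_j^2)\}.$$
By Assumption 1, the two failure probabilities sum to at most $\exp(-\sqrt{t_j})$ once $t_j$ is large. This holds for all $j\ge1$ when $\delta$ is small.

**Stopping.** The payoff is affine in $q$, so Step 2 telescopes. Suppressing the other arguments,
$$\prod_{t_j<r\le n}e(O_r;\hat q_{r-1})=\frac1{m_j}\sum_{k\le m_j}\prod_{t_j<r\le n}e(O_r;q^k).$$
Keep only the term $k=k_j$. Outside the two failure events, every rival then satisfies
$$\max_{i\le m_j}\log W_n(\pi_j,\pi',i)\ge(n-t_j)(\Gamma^*-4\eta)-t_jB_j-\log m_j.$$
For large $t_j$ and $n\ge t_j^{4/3}$, we have $t_j(\Gamma^*+B_j)+\log m_j+\log(2n^4)\le\eta n$. The right side is therefore at least
$$n(\Gamma^*-5\eta)+\log(2n^4)\ge\log(2n^4/\delta).$$
The test has stopped by round $n$, which proves (9).

For small $\delta$, $t_1^{4/3}\le n^*\le t_2$. Apply (9) at $n^*$ with $j=1$, and at each $t_{j+1}$. Since $t_{j+2}=t_j^4$,
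$$\mathbb E_\nu[\tau]\le n^*+t_1^2\exp(-\sqrt{t_1})+\sum_{j\ge1}t_j^4\exp(-\sqrt{t_j})=n^*+o(1).$$
Divide by $L$, let $\delta\to0$, and then let $\eta\downarrow0$. This gives the upper bound $T^*$. Theorems 1 and 2 give the matching lower bound. Finally, $\mathbb P_\nu(\tau\le t_2)\to1$, which proves the statement about the logging policy. ∎

## D Proof of Theorem 1

For a nonempty $C\subseteq\Pi$, define
$$\mathrm{Alt}(C)=\Big\{\nu':\sup_\Pi V_{\nu'}>\varepsilon+\sup_CV_{\nu'}\Big\},\qquad\Gamma(C)=\sup_p\inf_{\nu'\in\mathrm{Alt}(C)}\mathrm{KL}_p(\nu,\nu').$$
The first lemma adapts the argument of Degenne and Koolen (2019). The second reduces infinitely many answers to finitely many sets.

**Lemma 2.** Suppose $\Gamma(C)<\infty$, and let $\eta>0$. There are constants $c$ and $J$, independent of $\delta$ and $n$, such that every $\delta$-correct procedure satisfies
$$\mathbb P_\nu(\tau\le n,\ \hat\pi\in C)\le c/n+J\delta\exp\{n(\Gamma(C)+2\eta)\}.$$

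*Proof.* Mixing an alternative with a small amount of $\nu$ keeps it in $\mathrm{Alt}(C)$ and does not increase its divergence. We may thus restrict to alternatives with $\nu'\ge\theta\nu$ for some $\theta>0$.

For such an alternative, let $\ell(x,a,y)$ be the log-likelihood ratio of the laws of $(X,Y(a))$ under $\nu$ and $\nu'$. It is at most $\log(1/\theta)$, and $\mathbb E_\nu\exp\{-\ell(X,a,Y(a))\}\le1$. Hence it is square integrable, and
$$\mathrm{KL}_p(\nu,\nu')=\sum_a\mathbb E_\nu[p(a|X)\,\ell(X,a,Y(a))].$$
This is weak\*-continuous in $p$, and the logging policies form a weak\*-compact subset of $L^\infty(\nu_X)^K$. The open sets $\{p:\mathrm{KL}_p(\nu,\nu')<\Gamma(C)+\eta\}$ cover that subset. Choose a finite subcover, with alternatives $\nu'_1,\dots,\nu'_J$.

As $p$ varies, the vectors $(\mathrm{KL}_p(\nu,\nu'_l))_{l\le J}$ form a convex set disjoint from $(\Gamma(C)+\eta,\infty)^J$. Separation gives a probability vector $\alpha$ such that
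$$\sum_l\alpha_l\,\mathrm{KL}_p(\nu,\nu'_l)\le\Gamma(C)+\eta\quad\text{for every }p.$$

Continue sampling arbitrarily after stopping. Let $R_l=\sum_{t\le n}\ell_l(O_t)$ be the log-likelihood ratio of the first $n$ rounds against $\nu'_l$. The increments of $\sum_l\alpha_lR_l$ have conditional means at most $\Gamma(C)+\eta$ and uniformly bounded conditional variances. By Chebyshev's inequality, $\sum_l\alpha_lR_l\le n(\Gamma(C)+2\eta)$ except with probability $c/n$. On that event, some $R_l$ obeys the same bound. By change of measure and correctness under $\nu'_l$,
$$\mathbb P_\nu\big(\tau\le n,\ \hat\pi\in C,\ R_l\le n(\Gamma(C)+2\eta)\big)\le\delta\exp\{n(\Gamma(C)+2\eta)\}.$$
Sum over $l$. ∎

**Lemma 3.** For every $\eta>0$, the class $\Pi$ is a finite union of sets $C$ with $\Gamma(C)\le\Gamma^*+\eta$.

*Proof.* The class is totally bounded under $d(\pi,\pi')=\nu_X(\pi\ne\pi')$. Indeed, suppose $N$ policies are pairwise more than $h$ apart. Then $n=\lceil2\log N/h\rceil$ random contexts separate all pairs with positive probability. Hence $N\le S(n)$, which bounds $N$ by Assumption 1.

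*Case 1: $\Gamma^*\ge\log\bar\lambda$.* Partition $\Pi$ into finitely many cells of diameter at most $h$. A singleton cell has $\Gamma(C)\le\Gamma^*$ by definition.

In any other cell, choose policies $\sigma_1,\sigma_2$ that differ at some context $x_0$. The cell is the union of its subsets $C_i=\{\pi:\pi(x_0)\ne\sigma_i(x_0)\}$, $i=1,2$. Mix $\nu$ with weight $\varepsilon+2h$ on a point at $x_0$ where action $\sigma_i(x_0)$ earns one and all others earn zero. Under this mixture, $\sigma_i$ beats every member of $C_i$ by at least $\varepsilon+h$. By (F3),
$$\Gamma(C_i)\le-\log(1-\varepsilon-2h)\le\Gamma^*+\eta$$
for small $h$.

*Case 2: $\Gamma^*<\log\bar\lambda$.* Here $\varepsilon>0$. Choose $\zeta\in(0,1)$ with $\Gamma^*+\zeta<\log\bar\lambda$ and $2\zeta-\log(1-\zeta)\le\eta$. The binary divergence $\mathrm{kl}(\beta,\varepsilon)$ tends to $\log\bar\lambda$ as $\beta\downarrow0$. Choose $\beta\in(0,\varepsilon)$ with $\mathrm{kl}(\beta,\varepsilon)>\Gamma^*+\zeta$.

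Fix any $\pi$ and $p$. There are $\nu'$ and $\pi'$ with $\mathrm{KL}_p(\nu,\nu')\le\Gamma^*+\zeta$ and $V_{\nu'}(\pi')>V_{\nu'}(\pi)+\varepsilon$. The set $\mathcal D=\{\pi\ne\pi'\}$ has $\nu'_X(\mathcal D)>\varepsilon$. Data processing and the choice of $\beta$ force $\nu_X(\mathcal D)\ge\beta$.

Let $\psi$ be the density, relative to $\nu_X$, of the absolutely continuous part of $\nu'_X$. Define the subprobability measure
$$\nu'_0(dx,dy)=(1-\zeta)\min\{\psi(x),1/\zeta\}\,\nu_X(dx)\,\nu'(dy|x).$$
Complete it to an instance $\nu''$ by placing the missing mass on contexts drawn from $\nu_X(\cdot|\mathcal D)$, with rewards $Y(a)=\mathbb 1[a=\pi'(X)]$. This instance has three properties.

- Its context density is at most $B=1/\zeta+1/\beta$.
- It satisfies $V_{\nu''}(\pi')-V_{\nu''}(\pi)\ge\varepsilon+\zeta(1-\varepsilon)$. Indeed, $1-Y(\pi'(X))+Y(\pi(X))$ is nonnegative and vanishes on the added mass. Since $\nu'_0\le(1-\zeta)\nu'$, its mean is at most $(1-\zeta)(1-\varepsilon)$.
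- Since $\mathbb E_\nu\log\max\{1,\zeta\psi\}\le\zeta$, its divergence satisfies
$$\mathrm{KL}_p(\nu,\nu'')\le\mathrm{KL}_p(\nu,\nu')+\zeta-\log(1-\zeta)\le\Gamma^*+\eta.$$

Let $C$ be the ball around $\pi$ of radius $h=\zeta(1-\varepsilon)/(2B)$. The first two properties give $\nu''\in\mathrm{Alt}(C)$. As $p$ was arbitrary, $\Gamma(C)\le\Gamma^*+\eta$. The radius depends on neither $\pi$ nor $p$, so finitely many such balls cover $\Pi$. ∎

To prove Theorem 1, fix $\eta\in(0,1)$ and take $n=\lfloor(1-\eta)L/(\Gamma^*+3\eta)\rfloor$. Apply Lemma 2 to each set from Lemma 3. Then
$$\mathbb P_\nu(\tau\le n)=O(1/n+\delta^\eta)\to0,$$
so $\mathbb E_\nu[\tau]\ge(1-o(1))n$. Letting $\eta\downarrow0$ completes the proof, including when $\Gamma^*=0$. ∎

## E Proofs of Propositions 1–3

### E.1 Proof of Proposition 1

Fix a positive $p$ and a rival $\pi'$. Let $\Delta$ be its gap and $v$ its numerator in the definition of $\rho$. With $q=p$, the payoff is $1+\lambda D$, where
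$$D=\{w_A(Y)/p(A|X)-1\}\,\mathbb 1[\pi^*(X)\ne\pi'(X)].$$
Here $D\ge-1$ and $\mathbb E D=\Delta$. The reciprocals of the probabilities of two distinct actions sum to at least four. Hence $\mathbb E D^2\le5v/4$ and $v\ge4\Delta$.

Take $\lambda=2\Delta/(5v)\le1/10$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, the growth rate is at least $\Delta^2/(5v)$. Formula (5) gives $T^*\le5\rho$.

In the first example of Section E.2, $\rho\ge4/\Delta^2$ and $T^*\le1/\log(1+\Delta/2)$. Thus $T^*/\rho\to0$ as $\Delta\to0$. ∎

### E.2 Proof of Proposition 2

A suboptimal candidate has nonpositive growth against the best policy, by (2). It suffices to consider the best candidate.

**Part 1.** Take one context, three constant policies, and deterministic rewards $(\frac12+\Delta,\frac12,\frac12)$. With uniform $p$, $\lambda=1/2$, and $f=f^*$, all entries in (3) are nonnegative. The payoff against either rival is $1+\Delta/2$, so $\Gamma^*\ge\log(1+\Delta/2)$.

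Now take any positive $p$ and $q=p$. By symmetry, assume $p(3)\ge p(2)$, and consider rival 2. The payoff is $1+\lambda D$, with $D$ as in Section E.1.

If $p(3)\ge1/8$, then $D=-1$ with probability at least $1/8$. Otherwise $p(1)>3/4$, and $D\le-1/4$ with probability at least $3/4$. In both cases $\mathbb E[\min(D,0)^2]\ge3/64$. Using $\log(1+z)\le z-\min(z,0)^2/2$, we get
$$G\le\lambda\Delta-3\lambda^2/128\le11\Delta^2.$$

**Part 2.** Take two equally likely contexts $x_0,x_1$. Action 1 always earns one, and all other actions earn zero. The best policy always plays 1. For $b=2,\dots,K$, rival $b$ plays $b$ at $x_0$ and 2 at $x_1$.

With $f=f^*$, the payoff is $1+\lambda$ almost surely. Nonnegativity in (3) requires $(1+\lambda)p(b|x_0)\ge\lambda$. Some rival has $p(b|x_0)\le1/(K-1)$, so its stake is at most $1/(K-2)$. Thus $\Gamma_{f^*}\le1/(K-2)$.

For the lower bound, take $\lambda=1/2$ and a positive $p$ with $p(1|x_0)=1/2$ and $p(1|x_1)=p(2|x_1)=1/3$. Use $f^*$ at $x_1$ and the wrong model $f\equiv1$ at $x_0$. All entries in (3) are nonnegative. The payoff is $3/2$ at $x_1$ and at least one at $x_0$. Hence $\Gamma^*\ge\frac12\log\frac32>\frac15$. ∎

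### E.3 Proof of Proposition 3

**Part 1.** Let $\nu_+$ have uniform contexts on $[N]$. Independently of the context, let the reward vector be $(1,1)$, $(1,0)$, or $(0,0)$ with probabilities $\frac12$, $\Delta$, and $\frac12-\Delta$. Let $\nu_-$ swap the two actions. Their divergence is at most $6\Delta^2$ per round under any logging policy.

Put $n=\lfloor L/(24\Delta^2)\rfloor$. Let $E$ be the event of stopping by round $n$ with output 1. Since $\mathbb P_{\nu_-}(E)\le\delta$, data processing gives
$$L\,\mathbb P_{\nu_+}(E)\le6n\Delta^2+\log2\le L/2.$$
Output 2 has probability at most $\delta$ under $\nu_+$. Thus $\mathbb P_{\nu_+}(\tau\le n)\le9/16$.

Now draw a reward vector independently for each context, once and for all. Each resulting table is an instance with deterministic rewards. Until a context repeats, the experiment on a random table can be coupled with the experiment on $\nu_+$. For large $N$, it therefore has $\mathbb P(\tau>n)\ge3/8$.

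Also, for large $N$, the fraction of $(1,0)$ entries is at least $\Delta/2$ with probability at least $7/8$. Some table with this property has $\mathbb P(\tau>n)\ge1/4$, and hence $\mathbb E[\tau]\ge(n+1)/4\ge L/(96\Delta^2)$.

On that table, use (3) with uniform $p$, $\lambda=1/2$, and $f=f^*$. Its entries are nonnegative, and the payoff is $1+\{Y(1)-Y(2)\}/2$. So $\Gamma^*\ge(\Delta/2)\log(3/2)\ge\Delta/5$.

**Part 2.** Let $\mathcal X=[0,1)$ and $K=2$. Let $\Pi$ contain every policy that is constant on the dyadic intervals of some level. Under $\nu$, let $X$ be uniform, and let an independent fair bit decide which action earns one. The other action earns zero. Since $\varepsilon>0$, Section 3.2 gives $T^*<\infty$.

Fix $n$. Form a random instance by drawing one such bit for each of the $2^N$ intervals of level $N$. Its first $n$ rounds can be coupled with those under $\nu$, except with probability at most $n^22^{-N}$. Its best policy has value one.

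Given those rounds, the bits of unvisited intervals remain independent and fair. Any policy output by round $n$ therefore has a value with conditional mean at most $\frac12+n2^{-N}$ and conditional variance at most $2^{-N}$. As $N\to\infty$, that policy fails to be $\varepsilon$-optimal with probability tending to one. Correctness forces $\mathbb P_\nu(\tau\le n)\le\delta$. Let $n\to\infty$. ∎
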